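\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Htwo}{\mathcal{H}^2}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Adm}{\mathcal{L}^+}
\DeclareMathOperator{\chil}{chil}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The cost of block-relative error control for
  $\mathcal{H}^2$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\Htwo$-matrix of dimension $n$ and local rank $k$ is described by
$\Oh(nk)$ coefficients. The product of two such matrices can be
approximated in $\Oh(nk^2\log n)$ operations with a small relative error
in every admissible block. If only the global error matters, randomized
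methods can do far better when the result has a small rank.

We prove that, for block-relative errors, a small rank of the result does
not lower the exponent of the cost. On the dyadic block structure of an
interval with $n\geq 16k^2$, every randomized algorithm in exact real
arithmetic needs $\Omega(nk^{\omega-1})$ operations to reach any
block-relative error below one, where $\omega$ is the exponent of matrix
multiplication. This holds even if the product is promised to be
arbitrarily close, block by block, to an $\Htwo$-matrix of rank one. The
exact product attains the same exponent, while a small global error costs
only $\Oh(nk\log^2 n)$ operations under this promise. Sampling algorithms
need $\Omega(k)$ matrix-vector products instead of $\Oh(\log n)$. On a
square, block-relative inversion and LU factorization need
$\Omega(n^{\omega/2})$ operations, even if the condition number and the
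ranks required for input and result are at most two. These operation
counts outgrow the input size only if $\omega>2$. For floating-point data
with a wide exponent range, we add reductions that do not depend on
$\omega$.
\end{abstract}

\section{Introduction}

Integral operators and the inverses of elliptic differential operators
couple all degrees of freedom with each other, so fine discretizations
can only be handled in compressed form.

The \emph{fast multipole method} \cite{GR87} compresses the interaction of
distant subdomains by expansions. \emph{Hierarchical matrices} \cite{Ha99}
replace the expansions by general low-rank factorizations, and
\emph{$\Htwo$-matrices} \cite{HKS00,Bo10} express these factorizations in
nested bases, so that $\Oh(nk)$ coefficients suffice for dimension $n$ and
local rank $k$.

Preconditioners and matrix functions are built from products of such
matrices. With prescribed bases for the result, a product takes
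$\Oh(nk^2)$ operations \cite{Bo06}. Adaptive bases have been obtained by
local updates \cite{BR13}, and also in linear complexity as long as the
ranks remain bounded \cite{MJ19,Bo23}.

Our starting point is an algorithm by B\"orm \cite{Bo24} that sets up the
exact product before compressing it. In $\Oh(nk^2\log n)$ operations, it
guarantees a small \emph{relative} error in every admissible block, no
matter how small the norm of this block is. That paper names inverses and
triangular factorizations as the next targets.

\emph{Randomized sampling} \cite{LLY11,Am25,Ye26} avoids the exact
product. It works with matrix-vector products whose number is governed by
the rank of the \emph{result}, but its error bounds refer to the matrix as
a whole. One would like to have both advantages: block-relative accuracy,
and a cost that drops when the result is simple.

This article shows how little can be gained. We use dyadic block
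structures with $k$ indices per leaf, any tolerance $\epsilon\in(0,1)$,
and randomized algorithms in exact real arithmetic. The exponent of matrix
multiplication is denoted by $\omega$.
\begin{itemize}
\item On an interval with $n\geq 16k^2$, block-relative multiplication
  costs at least $nk^{\omega-1}/128$ operations, even if the product is
  known to be arbitrarily close to an $\Htwo$-matrix of rank one
  (Theorem~\ref{th:product}). The exact product has the same exponent,
  while a small global error costs only $\Oh(nk\log^2 n)$ operations for
  these inputs.
\item For the same inputs, sampling algorithms need more than $k/100$
  matrix-vector products for a block-relative error
  (Theorem~\ref{th:sampling}), and only $\Oh(\log n)$ for a global error.
\item On a square, block-relative inversion and LU factorization cost
  $\Omega(n^{\omega/2})$ operations, even if the input $G$ has
  $\Htwo$-rank one and satisfies $\|G-I\|_2\leq 1/4$, and rank two
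  suffices for the result (Theorem~\ref{th:inverse}).
\end{itemize}
The first and third bounds reduce to the input size if $\omega=2$. The
second does not depend on $\omega$, and neither do the reductions for
floating-point data in Theorem~\ref{th:float}.

We are not aware of earlier lower bounds for block-relative arithmetic.
Block-diagonal factors show that a general product contains $n/k$ dense
products of size $k$, but this says nothing if the result has rank one.
B\"urgisser, Karpinski and Lickteig \cite{BKL91} prove that several
\emph{exact} problems of linear algebra are as hard as matrix
multiplication. Miller \cite{Mi75} shows that componentwise stability
excludes fast multiplication for a class of polynomial programs, and Chen
et al.\ \cite{Ch24} discuss the obstacles that entrywise accuracy poses
for fast solvers. The bound $\Omega(n^{3/2})$ for grids \cite{HMR73}
applies to Gaussian elimination. In contrast, we allow arbitrary
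branching, square roots, randomization, and an error of almost
$100\,\%$ in each block. The main tool is Theorem~\ref{th:residuals},
which recovers an algorithm for matrix multiplication from such crude
approximations.

Section~\ref{se:h2} fixes the block structure and the cost model.
Section~\ref{se:products} gives the upper bounds and constructs the
difficult products. Section~\ref{se:residuals} develops the main tool,
which is applied to products in Section~\ref{se:lower} and to inverses in
Section~\ref{se:inverse}. Section~\ref{se:float} treats floating-point
data.

\section{\texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}
\label{se:h2}

A lower bound requires only one block structure, so we take the simplest.
Fix a dimension $d\in\{1,2,3\}$, a depth $p\geq 3$ and a leaf size $k$. We
write $[a:b]$ for the set of integers from $a$ to $b$.

\begin{definition}[Clusters and blocks]
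The \emph{clusters} on level $\ell\in[0:p]$ are the dyadic subcubes of
$[0,1]^d$ with side length $2^{-\ell}$, identified with their coordinates
in $[0:2^\ell-1]^d$. The children $\chil(t)$ of $t$ are the clusters on
the next level contained in $t$. Each cluster on level $p$ is a
\emph{leaf} and carries $k$ indices, so there are $n=k2^{dp}$ indices. The
set of indices in $t$ is denoted by $\hat t$.

Two clusters on the same level are \emph{neighbours} if their coordinates
differ by at most one in every direction. A \emph{block} is either the
pair of roots or a pair of clusters whose parents are neighbours. Blocks
that are not pairs of neighbours are \emph{admissible} and form the set
$\Adm$. Pairs of neighbouring leaves form the \emph{nearfield}.
\end{definition}

This is the block tree of \cite{Bo24} for $\eta=1/2$ and the maximum norm.
The admissible blocks and the nearfield partition an $n\times n$ matrix.

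\begin{definition}[$\Htwo$-matrix]
A \emph{cluster basis} of rank $\kappa$ is a family of matrices $V_t$ with
rows $\hat t$ and at most $\kappa$ columns, together with \emph{transfer
matrices} $E_{t'}$ satisfying $V_t|_{\hat t'}=V_{t'}E_{t'}$ for
$t'\in\chil(t)$. A matrix $G$ is an \emph{$\Htwo$-matrix of rank $\kappa$}
if there are cluster bases $V,W$ of rank $\kappa$ and \emph{coupling
matrices} $S_{ts}$ with
\begin{equation*}
  G|_{\hat t\times\hat s}=V_tS_{ts}W_s^*
  \qquad\text{for all }(t,s)\in\Adm.
\end{equation*}
Its \emph{representation} consists of the matrices $V_t,W_t$ for the
leaves, the transfer and coupling matrices, and the nearfield entries.
\end{definition}

For rank $k$, the representation has $\Oh(nk)$ coefficients, and $G$ or
$G^*$ can be applied to a vector in $\Oh(nk)$ operations \cite{Bo10}.

\begin{definition}[Block-relative approximation]
A matrix $\widetilde Z$ is an \emph{$\epsilon$-approximation} of $Z$ if
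\begin{equation*}
  \|(Z-\widetilde Z)|_{\hat t\times\hat r}\|_2
  \leq\epsilon\,\|Z|_{\hat t\times\hat r}\|_2
  \qquad\text{for all }(t,r)\in\Adm.
\end{equation*}
To \emph{compute} an $\epsilon$-approximation means to return an
$\Htwo$-matrix representation of one.
\end{definition}

We ask nothing of the nearfield and place no limit on the rank of the
output. Both choices make the lower bounds stronger.

For fixed $d$, $p$ and $k$, an \emph{algorithm} is a finite computation
tree. It receives the input coefficients and finitely many real random
numbers whose distribution does not depend on the input. It may use real
constants and the operations $+,-,\times,/,\sqrt{\ }$, and it may branch
on signs. The cost of a path is the number of operations and branchings
plus the number of coefficients returned, and the \emph{cost} of the
algorithm is the maximum over all paths. For every permitted input, the
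answer has to be correct with probability at least $3/4$, where an
undefined operation counts as a failure. This model includes Householder
factorizations and singular value decompositions computed by a bounded
number of iterations.

The exponent $\omega$ is the infimum of all $\tau$ such that $k\times k$
matrices can be multiplied in $\Oh(k^\tau)$ operations. We have
$\omega\geq 2$, and $\omega\leq 9/4$ by \cite{OAI26}.

\section{Products of \texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}
\label{se:products}

We first record what can be achieved for the exact product and for the
global error. Then we construct products for which block-relative accuracy
is difficult.

\subsection{Exact products}

The following lemma is a variant of the known construction by induced
cluster bases \cite[Section~7.8]{Bo10}, see also \cite{Bo23}. We include
the argument to show that it consists of dense products of size $k$.

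\begin{lemma}[Exact product]
\label{le:exact}
Let $X,Y$ be $\Htwo$-matrices of rank $k$. An exact representation of $XY$
of rank $\Oh(k)$ can be computed by $\Oh(n/k)$ products and sums of
$k\times k$ matrices, and therefore at cost $\Oh(nk^{\tau-1})$ for every
$\tau>\omega$.
\end{lemma}
\begin{proof}
Let $X_\ell$ be the part of $X$ in admissible blocks on level $\ell$, and
$X_{>\ell}$ the part in pairs of neighbours on this level. From $X_{>1}=X$
and $X_{>\ell-1}=X_\ell+X_{>\ell}$ we get
\begin{equation}\label{eq:levels}
  XY=X_{>p}Y_{>p}+\sum_{\ell=2}^p
  (X_\ell Y_\ell+X_{>\ell}Y_\ell+X_\ell Y_{>\ell}).
\end{equation}
Denote the transfer matrices of $W_X$ and $V_Y$ by $F_X$ and $E_Y$. The
matrices $P_s:=W_{X,s}^*V_{Y,s}$ can be computed by the recursion
$P_s=\sum_{s'\in\chil(s)}F_{X,s'}^*P_{s'}E_{Y,s'}$.

Let $\widehat V_t$ consist of $V_{X,t}$ and the matrices
$X|_{\hat t\times\hat s}V_{Y,s}$ for all neighbours $s$ of $t$. For
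$t'\in\chil(t)$ we have
\begin{equation*}
  (X|_{\hat t\times\hat s}V_{Y,s})|_{\hat t'}
  =\sum_{s'\in\chil(s)}X|_{\hat t'\times\hat s'}V_{Y,s'}E_{Y,s'},
\end{equation*}
and $X|_{\hat t'\times\hat s'}V_{Y,s'}$ either is a part of
$\widehat V_{t'}$ or equals $V_{X,t'}S_{X,t's'}P_{s'}$. This provides
transfer matrices for $\widehat V$. In the same way, $W_{Y,r}$ and the
matrices $Y|_{\hat s\times\hat r}^*W_{X,s}$ form a cluster basis
$\widehat W$.

The summand for level $\ell$ in (\ref{eq:levels}) consists of submatrices
$\widehat V_t\widehat S_{tr}\widehat W_r^*$, where $\widehat S_{tr}$ is
made of the matrices $S_{X,ts}$, $S_{Y,sr}$ and
$\sum_sS_{X,ts}P_sS_{Y,sr}$. The coordinates of the parents of $t$ and $r$
differ by at most two, so these parents form a block. We assign the term
to this block, using $\diag(\widehat V_{t'}:t'\in\chil(t))$ as the new
basis of a non-leaf cluster $t$ and the identity as the new basis of a
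leaf, and likewise for the columns. These bases are again nested. The
terms of $X_{>p}Y_{>p}$ belong to blocks on level $p$.

Finally, starting at the root, we pass the coupling matrix of each
subdivided block to its children by means of the transfer matrices. Every
step takes $\Oh(1)$ products and sums of size $k$ per cluster.
\end{proof}

\subsection{Products of almost rank one}

We now restrict attention to products that are nearly as simple as an
$\Htwo$-matrix can be.

\begin{definition}[Almost rank one]
Let $d=1$ and $\delta\in(0,1)$. The class $\mathcal{P}_\delta$ consists of
all pairs $(X,Y)$ of $\Htwo$-matrices, given by representations of rank
$k$, such that $XY$ vanishes in the nearfield and has a
$\delta$-approximation that is an $\Htwo$-matrix of rank one.
\end{definition}

For small $\delta$, the peeling technique of Lin, Lu and Ying \cite{LLY11}
handles this class at almost linear cost. The analyses in \cite{Am25,Ye26}
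tolerate much larger perturbations, but a crude estimate is enough here.

\begin{lemma}[Global error]
\label{le:global}
There is a constant $C$ such that for $\delta\leq\epsilon\,n^{-C\log n}$
and $(X,Y)\in\mathcal{P}_\delta$, an $\Htwo$-matrix $\widetilde Z$ with
$\|XY-\widetilde Z\|_2\leq\epsilon\|XY\|_2$ can be computed from
$\Oh(\log n)$ products of $XY$ and $(XY)^*$ with vectors. The total cost
is $\Oh(nk\log n+n\log^2n)$.
\end{lemma}
\begin{proof}
Let $Z=XY$, and let $Z'$ be the $\delta$-approximation of rank one, with
its nearfield set to zero. There are at most $6n$ admissible blocks, so
$\|Z-Z'\|_2\leq 6n\delta\|Z\|_2$. Write each admissible submatrix as
$B=Z'|_{\hat t\times\hat r}=uv^*$ with $\|v\|_2=1$, and draw a standard
Gaussian vector $x$. With probability at least $3/4$, we have
$\|x\|_2=\Oh(\sqrt n)$ and $|v^*x|_{\hat r}|=\Omega(1/n)$ for all these
blocks.

We proceed from coarse to fine levels. Suppose that $Z$ minus the blocks
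already computed differs by at most $\zeta$ in norm from the part of $Z'$
on levels $\geq\ell$. This part only connects clusters on level $\ell$
whose coordinates differ by at most three. We split $x$ according to the
coordinate modulo seven. Then seven products yield, for each admissible
$B$ on level $\ell$, a vector $y$ with
$\|y-Bx|_{\hat r}\|_2\leq\zeta\|x\|_2$.

Let $q=y/\|y\|_2$, or $q=0$ if $y=0$. Each row cluster has at most three
admissible blocks, so $21$ adjoint products yield vectors $w$ with
$\|w-B^*q\|_2\leq\zeta\sqrt n$. Since $(I-qq^*)y=0$, we have
\begin{equation*}
  \|B-qw^*\|_2\leq\|(I-qq^*)B\|_2+\zeta\sqrt n
  \leq\frac{\zeta\|x\|_2}{|v^*x|_{\hat r}|}+\zeta\sqrt n .
\end{equation*}
Thus $\zeta$ grows by a factor $n^{\Oh(1)}$ per level, which proves the
error bound. Each product, including the subtraction of the known blocks,
costs $\Oh(nk+n\log n)$. Collecting the vectors $q$ and $w$ of a cluster
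and its ancestors gives cluster bases of rank $\Oh(\log n)$.
\end{proof}

\subsection{Probes}

A block-relative bound turns into an entrywise bound if a block contains
only one non-zero entry.

\begin{definition}[Probe]
An entry $z_{ij}$ of $Z$ is a \emph{probe} if it lies in an admissible
block $(t,r)$ on level $p$ and all other entries of
$Z|_{\hat t\times\hat r}$ vanish.
\end{definition}

Every $\epsilon$-approximation satisfies
$|\tilde z_{ij}-z_{ij}|\leq\epsilon|z_{ij}|$ at a probe. We can evaluate
$\tilde z_{ij}$ from $V_tS_{tr}W_r^*$ with at most four operations per
coefficient of $S_{tr}$. Hence an algorithm of cost $T$ gives us relative
approximations of any collection of probes in different blocks with at
most $4T$ operations in total.

Our aim is to place expensive quantities in probes and to hide the rest of
the product under a large matrix of rank one. Let $d=1$, $n\geq 16k^2$ and
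$m:=n/(4k)\geq 4k$. Given matrices $A_j,B_j,C_j\in\R^{k\times k}$ for
$j\in[1:m]$, a vector $y\in\R^k$ and a number $\gamma>0$, we define
$M,H\in\R^{k\times k}$ by
\begin{equation}\label{eq:M}
  M:=\sum_{j=1}^mA_jB_jC_j,\qquad
  H_{ab}:=\begin{cases}-y_a&\text{if }a=b,\\
                       \gamma&\text{otherwise.}\end{cases}
\end{equation}
Let $t_0$ and $s_0$ be the first and third quarters of the interval. Each
contains $m$ leaves, and $(t_0,s_0)$ and $(s_0,t_0)$ are admissible.

For $a\in[1:k]$, choose an index $i_a$ in the leaf $4a-4$ and an index
$i_a'$ in the leaf $4a-2$. Both leaves lie in $t_0$ and form an admissible
block. Let $R,R'\in\R^{n\times k}$ have the unit vectors for $i_a$ and
$i_a'$, respectively, as their columns. Let $P,Q\in\R^{n\times k}$ vanish
outside $s_0$ and equal $(A_jB_j)^*$ and $C_j$, respectively, in the
$j$-th leaf of $s_0$. We set
\begin{equation}\label{eq:XY}
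  X:=RP^*+RHR'^*,\qquad Y:=QR'^*+R'R'^*.
\end{equation}

\begin{lemma}[Product with probes]
\label{le:construction}
$X$ and $Y$ have representations of rank $k$ in which every coefficient is
$0$, $1$, $\gamma$, or an entry of $A_j$, $B_j$, $C_j$ or $-y$. The
entries $(i_a,i_a')$ of $XY$ are probes with the values $M_{aa}-y_a$. If
$|M_{ab}|\leq\delta\gamma/2$ for all $a\neq b$, then
$(X,Y)\in\mathcal{P}_\delta$.
\end{lemma}
\begin{proof}
The restrictions of $R$ form the row basis of $X$, and those of $Q$ and
$R'$ form the row and column bases of $Y$, all with identities as transfer
matrices. For the column basis of $X$, the $j$-th leaf of $s_0$ has the
leaf matrix $B_j^*$ and the transfer matrix $A_j^*$. All other leaf
matrices are restrictions of $R'$, and all other transfer matrices are
identities. This gives $W_{X,s_0}=P|_{\hat s_0}$.

The coupling matrices of $X$ are $I$ for $(t_0,s_0)$, $H$ for the
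admissible blocks within $(t_0,t_0)$, and zero otherwise. The nearfield of
$X$ vanishes, since the leaves of $i_a$ and $i_b'$ are never neighbours.
The only non-zero coupling matrix of $Y$ is $I$ for $(s_0,t_0)$, and its
nearfield is the diagonal matrix $R'R'^*$.

We have $P^*Q=M$, $P^*R'=0$, $R'^*Q=0$ and $R'^*R'=I$, and therefore
\begin{equation}\label{eq:Z}
  XY=R(M+H)R'^* .
\end{equation}
This identifies the probes and shows that the nearfield of $XY$ vanishes.

Let $Z'$ result from $XY$ by replacing the entries $\gamma+M_{ab}$,
$a\neq b$, by $\gamma$. It is an $\Htwo$-matrix of rank one whose bases
are the restrictions of $R\mathbf{1}$ and $R'\mathbf{1}$, where
$\mathbf{1}$ is the vector of ones. It is exact in the blocks of the
probes. In every other block, $|XY-Z'|\leq\delta\,XY$ holds entrywise, and
this implies the same inequality for the spectral norms.
\end{proof}

\section{Diagonal residuals}
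\label{se:residuals}

We now study the problem posed by the probes, for arbitrary $m,k\geq 1$.
Collect the entries of all $A_j,B_j,C_j$ in a vector $x\in\R^\nu$,
$\nu=3mk^2$, and let $f(x)\in\R^k$ be the diagonal of the matrix $M$ in
(\ref{eq:M}).

\begin{definition}[Residual problem]
Let $\epsilon\in(0,1)$. Given $x\in[1,2]^\nu$ and $y\in\R^k$ such that the
residual $e:=f(x)-y$ lies in $(0,1]^k$, compute $g\in\R^k$ with
$|g_a-e_a|\leq\epsilon e_a$ for all $a\in[1:k]$.
\end{definition}

An algorithm for this problem need not compute $f$, and its output need
not be continuous. We will show that at suitable points the Taylor
expansion of the output nevertheless reveals $f$. Expanding a computation
into power series goes back to Strassen \cite{St73}, and expanding at
points that approach the graph of a polynomial to B\"urgisser \cite{Bu04}.
Here we have to separate $k$ residuals from each other, and we do so by
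giving them random and widely different orders of magnitude.

\subsection{Expansion points}

Fix an algorithm for the residual problem and denote its random numbers by
$\rho$. We regard the output $g$ and all intermediate results as functions
of $(x,e)$, so that $\partial_x$ refers to fixed $e$.

For fixed $\rho$, we call a point \emph{regular} if it has a neighbourhood
on which the algorithm succeeds and follows a single path, and on which
every intermediate result is analytic and vanishes either everywhere or
nowhere. We use two standard facts about semialgebraic functions
\cite{BCR98,vdD98}.
\begin{itemize}
\item Outside a set of lower dimension, a semialgebraic function is
  analytic and has locally constant sign. Hence almost every point at
  which the algorithm succeeds is regular.
\item For a semialgebraic function $\varphi$ there is a number $C$ such
  that, whatever the values of the other variables, $\varphi$ is piecewise
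  monotone with at most $C$ pieces in each variable. Its partial
  derivatives, set to zero where they do not exist, are semialgebraic.
\end{itemize}

\begin{lemma}[Expansion point]
\label{le:point}
For every sufficiently large $\Lambda$ there are a value of $\rho$ and a
regular point $(x^0,e^0)$ at which $J:=\partial_eg$ is invertible and
\begin{equation}\label{eq:small}
  \|J^{-1}\partial_x^\alpha g\|_2=\Oh(\exp(-\Lambda))
  \qquad\text{for all multi-indices with }1\leq|\alpha|\leq 3.
\end{equation}
The constant depends on the algorithm, but not on $\Lambda$.
\end{lemma}
\begin{proof}
Let $h_a:=g_a/e_a$ where the algorithm succeeds and $h_a:=0$ elsewhere.
This is a semialgebraic function of $(\rho,x,e)$ with values in $[0,2]$.
Choose $x\in[1,2]^\nu$ and $\lambda\in[\Lambda,2\Lambda]^k$ uniformly at
random and let $e_a:=\exp(-\lambda_a)$.

Let $\varphi$ be one of the finitely many functions
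$\partial_x^\alpha h_a$ with $|\alpha|\leq 2$. On a monotone piece, the
integral of $|\partial_{x_i}\varphi|$ over the set where $|\varphi|\leq c$
is at most $2c$. The substitution $e_b=\exp(-\lambda_b)$ preserves the
number of monotone pieces. For every $\rho$, Fubini's theorem and Markov's
inequality therefore give
\begin{align*}
  \Pr\bigl(|\varphi|\leq c,\ |\partial_{x_i}\varphi|>c'\bigr)
  &\leq\frac{2Cc}{c'}, &
  \Pr\bigl(|\partial_{\lambda_b}h_a|>c'/\Lambda\bigr)&\leq\frac{4C}{c'},
\end{align*}
with $C$ independent of $\rho$ and $\Lambda$. We start from $|h_a|\leq 2$,
choose thresholds for the derivatives of order one, two and three in turn,
and apply the union bound. This yields a number $c_*$, independent of
$\rho$ and $\Lambda$, such that
\begin{equation}\label{eq:slow}
  |\partial_x^\alpha h_a|\leq c_*,\qquad
  |\partial_{\lambda_b}h_a|\leq c_*/\Lambda
  \qquad\text{for all }a,b\in[1:k],\ |\alpha|\leq 3
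\end{equation}
holds with probability at least $1/2$.

By averaging, there is a $\rho$ for which the algorithm succeeds on the
random input with probability at least $3/4$. For this $\rho$, some
regular point $(x^0,e^0)$ satisfies (\ref{eq:slow}).

Let $D:=\diag(e^0)$. Differentiating $g_a=e_ah_a$ at this point gives
\begin{equation*}
  J=D\widehat JD^{-1}\quad\text{with}\quad
  \widehat J:=\diag(h)-\partial_\lambda h,
  \qquad\partial_x^\alpha g=D\,\partial_x^\alpha h .
\end{equation*}
We have $h_a\geq 1-\epsilon$ and
$\|\partial_\lambda h\|_2\leq kc_*/\Lambda$, so
$\|\widehat J^{-1}\|_2\leq 2/(1-\epsilon)$ for large $\Lambda$. Now
$J^{-1}\partial_x^\alpha g=D\widehat J^{-1}\partial_x^\alpha h$ and
$\|D\|_2\leq\exp(-\Lambda)$ imply (\ref{eq:small}).
\end{proof}

\subsection{Cubic terms}

Near a regular point, the algorithm is a straight-line program. The cubic
Taylor terms of a short program have a short decomposition.

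\begin{lemma}[Cubic terms]
\label{le:cubic}
Consider a straight-line program with $T$ operations, not counting
multiplications by constants. Let its inputs be polynomials of degree at
most two in $\xi$ whose quadratic parts lie in the span of $q$ products of
two linear forms. Assume that every intermediate result is analytic near
$\xi=0$ and is either non-zero at $0$ or identically zero. Then the cubic
Taylor term of any linear combination of results is a sum of at most $T+q$
products of three linear forms.
\end{lemma}
\begin{proof}
Write $w_j$ for the homogeneous term of degree $j$ of a result $w$. Let
$\mathfrak a$ be the ideal of $\R[\xi]$ generated by the $q$ given
products, by $u_1v_1$ for each counted multiplication $w=uv$, by $w_1v_1$
for each division $w=u/v$, and by $w_1^2$ for each root $w=\sqrt u$.

We claim that $w_2,w_3\in\mathfrak a$ for all results. This holds for the
inputs and constants and is preserved by linear operations. For $w=uv$ it
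follows from
\begin{equation*}
  w_2=u_0v_2+u_1v_1+u_2v_0,\qquad
  w_3=u_0v_3+u_1v_2+u_2v_1+u_3v_0 .
\end{equation*}
For a division, we apply these formulas to $u=wv$ and solve for $w_2$ and
then $w_3$, using $v_0\neq 0$. For a root, either $w$ vanishes
identically, or we do the same with $u=w^2$ and $w_0\neq 0$.

A homogeneous cubic in $\mathfrak a$ is a combination of the at most $T+q$
generators with linear forms as coefficients.
\end{proof}

\subsection{Tensor rank}

The sum of the components of $f$ is the trilinear form
$\sum_{j=1}^m\tr(A_jB_jC_j)$, the tensor of $m$ independent matrix
products. We need Sch\"onhage's asymptotic sum inequality \cite{Sc81} in
the following form \cite[Chapters~15 and~20]{BCS97}: if this tensor is a
limit of tensors of rank at most $r$, where $r>m$, then
$r\geq mk^\omega$.

\begin{theorem}[Residual problem]
\label{th:residuals}
For every $\epsilon\in(0,1)$, an algorithm for the residual problem needs
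at least $mk^\omega/8$ operations, even if branchings and multiplications
by constants are not counted.
\end{theorem}
\begin{proof}
Let $T$ bound the number of counted operations. For large $\Lambda$,
consider the straight-line program followed near the point of
Lemma~\ref{le:point}.

First we show that the output depends on all of $x$. Its derivative with
respect to $x_i$ for fixed $y$ is
\begin{equation*}
  J\partial_{x_i}f+\partial_{x_i}g
  =J\bigl(\partial_{x_i}f+\Oh(\exp(-\Lambda))\bigr).
\end{equation*}
It does not vanish, since $\partial_{x_i}f$ has a component of size at
least one on $[1,2]^\nu$. With $T$ binary operations, $k$ outputs can
depend on at most $T+k$ inputs. Hence $T\geq 3mk^2-k\geq 2mk^2$.

Since $f$ is a homogeneous cubic, we can write
\begin{equation*}
  f(x^0+\xi)=f(x^0)+f^{(1)}(\xi)+f^{(2)}(\xi)+f(\xi)
\end{equation*}
with $f^{(1)}$ linear and $f^{(2)}$ quadratic. If $x^0$ consists of the
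matrices $A_j^0,B_j^0,C_j^0$ and $\xi$ of $A_j,B_j,C_j$, we have
\begin{equation*}
  f^{(2)}_a(\xi)=\sum_{j=1}^m\sum_{b=1}^k
  \Bigl((A_j)_{ab}(B_jC_j^0+B_j^0C_j)_{ba}
        +(A_j^0B_j)_{ab}(C_j)_{ba}\Bigr),
\end{equation*}
so all components of $f^{(2)}$ together involve $2mk^2\leq T$ products of
linear forms.

We apply the program to
\begin{equation*}
  x=x^0+\xi,\qquad y=f(x^0)-e^0+f^{(1)}(\xi)+f^{(2)}(\xi).
\end{equation*}
The residual is $e^0+f(\xi)$, so the output is $g(x^0+\xi,e^0+f(\xi))$,
and its cubic Taylor term is
$Jf(\xi)+\frac16\partial_x^3g[\xi,\xi,\xi]$. By (\ref{eq:small}), the
cubic term of $\mathbf{1}^*J^{-1}g$ is
\begin{equation}\label{eq:trace}
  \sum_{j=1}^m\tr(A_jB_jC_j)+\Oh(\exp(-\Lambda)),
\end{equation}
where the error refers to the coefficients. By Lemma~\ref{le:cubic}, this
cubic is a sum of at most $2T$ products of three linear forms. Due to
\begin{equation*}
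  24uvw=(u+v+w)^3-(u+v-w)^3-(u-v+w)^3+(u-v-w)^3,
\end{equation*}
it is a linear combination of at most $8T$ cubes of linear forms.

We keep only the monomials that are linear in each of the three groups of
variables $(A_j)$, $(B_j)$ and $(C_j)$. This turns every cube into a
tensor of rank at most one and leaves the first term of (\ref{eq:trace})
unchanged. Letting $\Lambda\to\infty$, we see that this term is a limit of
tensors of rank at most $8T>m$. Therefore $8T\geq mk^\omega$.
\end{proof}

\section{Lower bounds for products}
\label{se:lower}

\subsection{General algorithms}

The probes of Lemma~\ref{le:construction} are precisely the residuals of
the previous section, so we can combine both results.

\begin{theorem}[Block-relative multiplication]
\label{th:product}
Let $d=1$, $n\geq 16k^2$ and $\epsilon,\delta\in(0,1)$. Every algorithm
that computes an $\epsilon$-approximation of $XY$ for all
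$(X,Y)\in\mathcal{P}_\delta$ has cost at least $nk^{\omega-1}/128$.
\end{theorem}
\begin{proof}
Take an instance of the residual problem with $m=n/(4k)$. The entries of
$M$ are at most $8mk^2$, so with $\gamma:=16mk^2/\delta$ the pair
(\ref{eq:XY}) lies in $\mathcal{P}_\delta$. Setting it up requires no
counted operations. An algorithm of cost $T$, followed by the evaluation
of the probes, solves the residual problem with $4T$ operations.
Theorem~\ref{th:residuals} gives $4T\geq mk^\omega/8$.
\end{proof}

By Lemma~\ref{le:exact}, the exponent $\omega-1$ is optimal. Since
$\delta$ is arbitrary, the theorem applies to the classes for which
Lemma~\ref{le:global} reaches a small global error at cost
$\Oh(nk\log^2n)$.

\begin{remark}[Weights]
The error control of \cite{Bo24} scales each admissible block by its norm.
The norm of a block with a probe is the modulus of this probe, and an
estimate within a fixed factor can be rescaled to have a relative error
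below one. Hence even estimating these weights up to a fixed factor costs
$\Omega(nk^{\omega-1})$ on $\mathcal{P}_\delta$ if $n\geq 16k^2$.
\end{remark}

\subsection{Sampling algorithms}

A \emph{sampling algorithm} accesses its input only by applying $XY$ or
$(XY)^*$ to vectors, which it may choose adaptively. For these algorithms
we get a bound that does not involve $\omega$. The proof uses Gaussian
conditioning, a standard technique for query bounds, cf.\ \cite{SER18}.

\begin{theorem}[Sampling]
\label{th:sampling}
Let $d=1$, $n\geq 16k^2$ and $\epsilon,\delta\in(0,1)$. A sampling
algorithm that computes an $\epsilon$-approximation of $XY$ for all
$(X,Y)\in\mathcal{P}_\delta$ needs more than $k/100$ matrix-vector
products.
\end{theorem}
\begin{proof}
In (\ref{eq:M}), let $y=0$, let $A_1$ be standard Gaussian, $B_1=C_1=I$,
and let all other matrices vanish, so that $M=A_1$. Fix $\gamma$ so large
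that $(X,Y)\in\mathcal{P}_\delta$ holds with probability at least $0.99$.
Then the probes give the signs of all $M_{aa}$ with probability at least
$0.74$, and we can fix the random numbers of the algorithm without
lowering this probability.

Assume that $q\leq k/100$ products are used. By (\ref{eq:Z}), each is
equivalent to one product with $M$ or $M^*$. Let $\Pi$ and $\Pi'$ be the
orthogonal projections onto the complements of the vectors to which $M^*$
and $M$ have been applied. Conditioned on the answers, $M$ is distributed
like a fixed matrix plus $\Pi M'\Pi'$ with $M'$ standard Gaussian. Thus
$M_{aa}$ is conditionally Gaussian with some mean $\mu_a$ and the variance
$\sigma_a^2=\Pi_{aa}\Pi'_{aa}$. We have
\begin{equation*}
  \sum_{a=1}^k(1-\sigma_a^2)\leq\tr(I-\Pi)+\tr(I-\Pi')\leq q,
  \qquad\mathbb{E}(\mu_a^2+\sigma_a^2)=1,
\end{equation*}
so the expectation of $\sum_a(\mu_a^2+1-\sigma_a^2)$ is at most
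$2q\leq k/50$. With probability at least $4/5$, this sum is at most
$k/10$, and then some $a$ satisfies $|\mu_a|\leq\sigma_a/3$. Any guess of
the sign of this $M_{aa}$ is wrong with conditional probability greater
than $0.36$. So some sign is wrong with probability greater than $0.28$, a
contradiction.
\end{proof}

If the samples are computed by the usual $\Htwo$-matrix-vector
multiplication, they take $\Omega(nk^2)$ operations. This is the
complexity of \cite{Bo24} up to its logarithmic factor.

\section{Inverses and triangular factorizations}
\label{se:inverse}

For products, bounded ranks imply linear cost. The same holds for the
inverse of a matrix with $\|G-I\|_2\leq 1/4$ and a fixed global tolerance,
since we can apply Lemma~\ref{le:exact} to a fixed number of terms of the
Neumann series. With block-relative errors, however, the inverse contains
a large dense product. We obtain it by the classical device of writing a
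polynomial as a sum over the paths of an acyclic graph \cite{Va79}.

Let $d\in\{2,3\}$ and $k=d$. The indices are pairs $(z,i)$ of a leaf $z$
and a direction $i\in[1:d]$. We order them along the cluster tree, with
the children of a cluster in lexicographic order and the last coordinate
most significant. If $z\leq z'$ holds componentwise and $z\neq z'$, then
$z$ precedes $z'$. The factorization $G=LU$ refers to this order, with a
unit lower triangular matrix $L$.

\begin{definition}[Well-conditioned inputs]
Let $\delta\in(0,1)$. The class $\mathcal{G}_\delta$ consists of all
$\Htwo$-matrices $G$ of rank one with $\|G-I\|_2\leq 1/4$ such that
$G^{-1}$, $L$ and $U$ have $\delta$-approximations that are
$\Htwo$-matrices of rank $d$.
\end{definition}

\subsection{Wires}

Let $N:=2^{p-3}$, so that $n=d(8N)^d$. We call the leaves $4v$ with
$v\in[0:2N-1]^d$ \emph{nodes}. A coordinate $v_i$ is \emph{low} if $v_i<N$
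and \emph{high} otherwise. For $\mu\in[0:d]$, let $O_\mu$ be the set of
nodes with exactly the first $\mu$ coordinates low, and $O_{d+\mu}$ the
set of nodes with exactly the first $\mu$ coordinates high. Then
$O_{2d}=O_0$, and $O_{\mu-1}$ and $O_\mu$ differ only in the direction
$i(\mu)\in[1:d]$ with $i(\mu)\equiv\mu\pmod d$.

Given functions $w_0,\ldots,w_{2d-1}\colon[0:N-1]^d\to\R$, we define a
weighted directed graph on the indices.
\begin{itemize}
\item For $\mu\in[1:2d]$, every full line of leaves in the direction
  $i(\mu)$ through a node of $O_{\mu-1}$ carries a \emph{wire} of type
  $\mu$. It joins consecutive indices $(z,i(\mu))$ on the line by edges of
  weight one, pointing towards smaller coordinates if $\mu\leq d$ and
  towards larger ones otherwise.
\item For $\mu\in[1:2d-1]$, every node $4v\in O_\mu$ has an edge of weight
  $w_\mu(v\bmod N)$ from $(4v,i(\mu))$ to $(4v,i(\mu+1))$. It leads from a
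  wire of type $\mu$ to one of type $\mu+1$.
\item Every node $4v\in O_0$ has an edge of weight $w_0(v\bmod N)$ from
  $(4v,1)$ to $(4v,d)$. It leads from a wire of type $1$ to one of type
  $2d$.
\end{itemize}
Wires of the types $\mu$ and $d+\mu$ lie on different lines, since
$d\geq 2$. The type increases whenever a path changes wires, so the graph
is acyclic. Every index has at most two incoming and two outgoing edges.

For $a\in[0:N-1]^d$, let $v=a+N\mathbf{1}$ and define the \emph{source}
$i_a:=(4v+2\mathbf{e}_1,1)$ and the \emph{sink}
$i_a':=(4v+2\mathbf{e}_d,d)$, where $\mathbf{e}_i$ denotes a unit vector.
Their leaves form an admissible block, and the other indices in these two
leaves are isolated.

One path from $i_a$ to $i_a'$ changes wires directly at $4v$. Every other
path lowers the coordinates one after another to arbitrary low values
$b_1,\ldots,b_d$ and then raises them again. To end on the wire of the
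sink, it has to restore the original values of the first $d-1$
coordinates. The weights of all paths therefore sum to
\begin{equation}\label{eq:Phi}
\begin{split}
  \Phi(a):=w_0(a)+\sum_{b\in[0:N-1]^d}\
  &\prod_{\mu=1}^{d}w_\mu(b_1,\ldots,b_\mu,a_{\mu+1},\ldots,a_d)\\
  \times&\prod_{\mu=1}^{d-1}w_{d+\mu}(a_1,\ldots,a_\mu,b_{\mu+1},\ldots,b_d).
\end{split}
\end{equation}
The inner vertices of these paths lie in leaves $z\leq 4v$ or in siblings
of $4v$. Hence they all precede $i_a$, and $i_a$ precedes $i_a'$.

\subsection{Scaling}

Let $\pi$ number the indices from $1$ to $n$ such that it increases along
every edge. Let $w_{\max}\geq 1$ bound the moduli of all weights, and
choose
\begin{equation*}
  \theta:=2^{-d(p-1)-2},\qquad
  0<\beta\leq\frac{\delta\theta}{4w_{\max}}.
\end{equation*}
For an edge from $i$ to $j$, let $K_{ij}$ be its weight multiplied by
$\beta^{\pi(j)-\pi(i)}$, and let all other entries of $K$ vanish. All
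paths between two given indices are scaled by the same factor.

Let $u$ be the indicator vector of the indices $(z,1)$ for which all
coordinates of $z$ are odd. These indices are isolated, every non-leaf
cluster contains one of them, and $\theta u^*u=1/4$. We define
\begin{equation}\label{eq:G}
  G:=I-K-\theta uu^* .
\end{equation}

\begin{lemma}[Inverse with probes]
\label{le:inverse}
We have $G\in\mathcal{G}_\delta$. For every $a\in[0:N-1]^d$, the entries
$(i_a,i_a')$ of $G^{-1}$ and of $-U$ are probes with the value
$\beta^{\pi(i_a')-\pi(i_a)}\Phi(a)$.
\end{lemma}
\begin{proof}
$K$ lies in the nearfield, so $G$ is an $\Htwo$-matrix of rank one. The
matrix $|K|$ of moduli has row and column sums at most
$2\beta w_{\max}\leq\delta\theta/2$, and therefore
\begin{equation}\label{eq:neumann}
  \|K\|_2\leq\Bigl\|\sum_{j\geq 1}|K|^j\Bigr\|_2\leq\delta\theta .
\end{equation}
$K$ and $uu^*$ act on disjoint sets of indices. This gives
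$\|G-I\|_2\leq 1/4$, and we can invert and factorize both parts
separately.

The entries of $(I-K)^{-1}$ are sums over paths. The Schur complements of
$I-K$ have unit diagonals, since the graph is acyclic. Their off-diagonal
entries are the negated sums over those paths whose inner vertices have
been eliminated. This yields the values of the probes. It also shows that
the off-diagonal contributions of $K$ to $G^{-1}$, $L$ and $U$ are bounded
entrywise by $\sum_{j\geq 1}|K|^j$.

For the other part, we have $(I-\theta uu^*)^{-1}=I+\frac43\theta uu^*$.
Eliminating $j$ indices in the support of $u$ replaces $\theta$ by
$\theta_j:=\theta/(1-j\theta)$. On this support, the off-diagonal entries
in the next row of $U$ are therefore $-\theta_j$, and those in the next
column of $L$ are $-\theta_j/(1-\theta_j)$. In each of the three cases,
the off-diagonal contribution agrees with a matrix of rank one, restricted
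to the appropriate triangle for $L$ and $U$, and its non-zero entries have
modulus at least $\theta$.

We use identities as bases for the leaves and the restrictions of the
factors of this rank-one matrix for all other clusters. Admissible blocks
on level $p$ are then represented exactly. On coarser levels we drop the
contribution of $K$. Such a block either lies in the zero triangle of $L$
or $U$, or it has norm at least $\theta$, while the error is at most
$\delta\theta$ by (\ref{eq:neumann}).
\end{proof}

\begin{theorem}[Block-relative inversion]
\label{th:inverse}
Let $d=k=2$ and $\epsilon,\delta\in(0,1)$. Every algorithm that computes
an $\epsilon$-approximation of $G^{-1}$ for all $G\in\mathcal{G}_\delta$
has cost at least $(n/128)^{\omega/2}/32$. The same holds for the factor
$U$.
\end{theorem}
\begin{proof}
For $A,B,C\in\R^{N\times N}$, the weights $w_1=A^*$, $w_2=B$ and $w_3=C^*$
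give
\begin{equation}\label{eq:ABC}
  \Phi(a_1,a_2)=w_0(a_1,a_2)+(ABC)_{a_2a_1}.
\end{equation}
Take an instance of the residual problem with one triple of $N\times N$
matrices, and let $w_0=-\diag(y)$ and $w_{\max}=8N^2$. Then the residuals
are the values of $\Phi$ on the diagonal. Setting up $G$ and rescaling the
probes only involves multiplications by constants. For an algorithm of
cost $T$, Theorem~\ref{th:residuals} gives $4T\geq N^\omega/8$, and we
have $n=128N^2$.
\end{proof}

The exponent $\omega/2$ is that of nested dissection with fast matrix
multiplication for sparse matrices on planar grids \cite{LRT79}, a method
that makes no use of low ranks.

\section{Floating-point data}
\label{se:float}

The proof of Theorem~\ref{th:residuals} relies on cancellation. We finish
by showing that the probes also carry hard problems when no cancellation
occurs.

In this section, algorithms run on a randomized word RAM with words of
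$\Oh(\log n)$ bits. Coefficients are floating-point numbers whose
mantissas and exponents have $\Oh(\log n)$ bits in the input and
polylogarithmically many bits in the output. The notation $\widetilde\Oh$
hides polylogarithmic factors. We encode weights in exponents as in
\cite{Yu76} and split graphs into triples of vertex groups as in
\cite{VW18}.

\begin{theorem}[Reductions]
\label{th:float}
Fix $\epsilon\in(0,1)$ and $\alpha\geq 1$, and let $\delta=2^{-n}$. All
weights below are non-negative integers bounded by a polynomial in $N$.
\begin{enumerate}
\item Suppose that an $\epsilon$-approximation of $XY$ can be computed in
  time $\widetilde\Oh(nk^\alpha)$ for all $n\geq 16k^2$ and all
  $(X,Y)\in\mathcal{P}_\delta$ with non-negative coefficients. Then the
  minimal weight of a triangle in a graph with $N$ vertices can be found
  in time $\widetilde\Oh(N^{3(\alpha+2)/4})$.
\item Suppose that an $\epsilon$-approximation of $G^{-1}$, or of $U$, can
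  be computed in time $\widetilde\Oh(n^\alpha)$ for all M-matrices
  $G\in\mathcal{G}_\delta$ with $d=2$. Then the $(\min,+)$-product of two
  $N\times N$ matrices of weights can be computed in time
  $\widetilde\Oh(N^{2\alpha})$.
\item Under the same assumption for $d=3$, we can decide in time
  $\widetilde\Oh(N^{3\alpha})$ whether a $3$-uniform hypergraph with $N$
  vertices contains a tetrahedron, i.e., four vertices all of whose
  triples are edges.
\end{enumerate}
\end{theorem}
\begin{proof}
A probe of the output is a sum of $q$ floating-point numbers with integer
mantissas of at most $b$ bits, where $q$ is the size of the coupling
matrix and $b$ is polylogarithmic. We sort the terms by decreasing
exponent, cut the list at all gaps greater than $b+\log_2q+1$, and add
each group exactly along a balanced tree. The first non-zero group sum
determines the total up to a factor of two, and the total is zero if there
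is none. Thus all probes are known up to a constant factor in time almost
linear in the size of the output.

We encode a weight $w$ by $2^{-cw}$ and a missing edge by zero. A sum of
at most $N^3$ such numbers with minimal weight $w$ lies between $2^{-cw}$
and $N^32^{-cw}$. For a suitable integer $c=\Oh(\log N)$, its value up to
a constant factor determines $w$. We choose $\gamma$ and $\beta$ as powers
of two with exponents of modulus $\Oh(n)$, so all inputs below have the
required format.

For the first claim, we split the vertices into groups of size
$k=\lceil N^{3/4}\rceil$, padding with isolated vertices. For each of the
$\Oh(N^{3/4})$ ordered triples of groups, let $A_j,B_j,C_j$ be the encoded
weights from the first group to the second, from the second to the third,
and from the third to the first. We add zero matrices until
$m=\Oh(N^{3/4})$ is a power of two with $m\geq 4k$, and apply
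Lemma~\ref{le:construction} with $y=0$. The probes add up to $\tr M$, the
sum of the encoded weights of all ordered triangles. The time bound
follows from $n=4mk=\Oh(N^{3/2})$.

For the other claims we pad $N$ to a power of two. Non-negative weights
make (\ref{eq:G}) an M-matrix. The second claim follows from
(\ref{eq:ABC}) with $w_0=0$, $C=I$, and the encoded factors as $A$ and
$B$.

For the third claim, let $\chi$ be the indicator function of the edges of
the hypergraph. We choose $w_0=0$ and $w_1=\dots=w_4=\chi$, and we let
$w_5(a_1,a_2,b_3)$ be one if $a_2=b_3$ and zero otherwise. Then
(\ref{eq:Phi}) becomes
\begin{equation*}
  \Phi(a_3,a_2,a_3)=\sum_{b_1,b_2}
  \chi(b_1,a_2,a_3)\,\chi(b_1,b_2,a_3)\,
  \chi(b_1,b_2,a_2)\,\chi(a_3,b_2,a_2).
\end{equation*}
This is non-zero exactly if $a_2$ and $a_3$ are two vertices of a
tetrahedron, and we have $n=\Oh(N^3)$.
\end{proof}

\begin{remark}[Interpretation]
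Theorem~\ref{th:float} consists of reductions, not of unconditional
bounds. The $(\min,+)$-product is now known to take truly subcubic time
\cite{AV26}, so the first two claims should not be read as bounds of order
$nk^2$ and $n^{3/2}$. They show that carrying the exponent
$\omega-1\leq 5/4$ over to floating-point data would find minimal
triangles in time $N^{39/16+o(1)}$, and that almost linear inversion would
give almost quadratic $(\min,+)$-products. By the third claim, an exponent
below $4/3$ in three dimensions would contradict the hyperclique
hypothesis formulated in \cite{LVW18}.
\end{remark}

In summary, the bound $\Oh(nk^2\log n)$ of \cite{Bo24} can be lowered to
$nk^{\omega-1+o(1)}$ on dyadic block structures if exact arithmetic and an
output of rank $\Oh(k)$ are acceptable. The exponent cannot be lowered
further by randomization, by a loose tolerance, or by a result of almost
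rank one. Block-relative inversion or LU factorization on a square at cost
$n^{1+o(1)}$ would imply $\omega=2$.

Our examples contain blocks of extremely different norms, the situation in
which block-relative and global bounds differ most. They leave open
whether faster algorithms exist for specific operators whose block norms
are known in advance.

\end{document}
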